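# Exponential Lower Bounds for Class-Wise Rules in Adversarially Robust Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Without an adversary, the optimal test compares two scores, each computed from one class distribution alone. Generalized likelihood ratio tests and generative classifiers keep this structure under attack. We prove that it cannot attain the minimax error for all distributions, even if each class is modeled exactly and arbitrary scores are compared adaptively. On a seven-letter alphabet in large dimension $d$, coming within $d^{-12}$ of the minimax error takes $2^{\Theta(d)}$ comparisons in the worst case. Every rule with at most $2^{d^{1/27}}$ comparisons has error $1/2-o(1)$ on some pair of distributions whose minimax error is $o(1)$ even at nearly three times the attack amplitude. The same number of comparisons cannot tell a minimax error of $1/2$ from a vanishing one. We also show that the factor in amplitude lost by the best single comparison is $\sqrt d$ up to a logarithmic factor, and that this loss already occurs for Gaussian hypotheses.**

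***Index Terms*—adversarial robustness, hypothesis testing, minimax problem, generative classifier, communication complexity**

## I. Introduction

Jin and Lai [1] proposed to study adversarial examples as a minimax testing problem with known distributions, in order to find limits that hold for any dimension and distribution. They solved the one-dimensional problem when the Bayes regions are two intervals. Their algorithm sweeps through the alphabet and compares partial sums of one probability mass function (PMF) with partial sums of the other. In general, the minimax error is the value of an optimal transport problem [2], [3]. That formula leaves open how the two distributions must be combined to reach a decision.

Classical theory gives a simple answer. The Bayes test compares two likelihoods, and the robust tests of Huber [4] and Levy [5] still depend on the sample only through the nominal likelihood ratio. Many defenses seek a similar recipe for adversarial perturbations. The generalized likelihood ratio test (GLRT) has been proposed as a generic substitute for the minimax rule [6]. Generative classifiers compare scores supplied by a model of each class [7]–[9]. Particular classifiers of this kind are known to fail [10], [11], but a better score, or a more elaborate use of the models, might still succeed.

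We show that no such recipe works for all distributions. We give each distribution, exactly, to an agent with unlimited computing power, and let the two agents compare scores of their choice, adaptively. Without an attack, one comparison is optimal. Under attack, a nearly optimal decision requires exponentially many comparisons in the worst case. Even a decision noticeably better than a coin toss requires $2^{d^{\Omega(1)}}$ of them, on instances where an almost perfect robust test exists. These bounds are unconditional.

The obstacle differs from the known statistical [12] and computational [13], [14] ones. Those concern learning a class or computing with it, which cost nothing in our model. It also differs from the $\sqrt d$ barrier for certification by randomized smoothing [15]–[17], which concerns one method. We show that the $\sqrt d$ loss is shared, up to logarithmic factors, by all rules with polylogarithmically many comparisons. As a by-product, estimating Wasserstein distances over $\ell_\infty^d$ within any fixed factor below 3 needs $2^{d^{\Omega(1)}}$ bits of communication. The published constant-factor lower bounds that we know of, such as [18] for the Hamming cube, are polynomial in $d$.

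The closest technical work is the query lower bound for matchings of Behnezhad, Roghani and Rubinstein [19]. Our hierarchy of hubs is their hierarchy of "delusive vertices", and Lemma 5 is a version of their label guessing bound, for which we give a new proof. A query bound does not apply to agents who see a whole distribution. Our main step is to split a hidden graph between two PMFs so that the lifting theorem of [20] applies, and to design an attack that moves the entire difference between the PMFs to points that the agents cannot classify. The Gaussian lower bound adapts an argument of [21].

Section II states the model and the results. Section III constructs the hypotheses, their robust test and the attack. Section IV derives the exponential lower bounds. Section V treats large amplitude ratios, and Section VI concludes.

## II. Problem Formulation

Under $\mathcal H_k$, $k=0,1$, a sample $X\in\mathbb R^d$ has distribution $p_k$, and the priors are equal. As in [1], the adversary knows the hypothesis and the sample. An attack of amplitude $\delta$ is a pair of Markov kernels $(A,B)$ that produce $Y$ with $\|Y-X\|_\infty\le\delta$. The distributions after attack are $q_0=p_0A$ and $q_1=p_1B$. A test $t$ selects $\mathcal H_1$ with probability $t(Y)$. Define

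$$P_E(\delta,t)=\sup_{A,B}\tfrac12\big[\mathbb E_{q_0}t+\mathbb E_{q_1}(1-t)\big],\qquad P_E^*(\delta)=\inf_tP_E(\delta,t).$$

*Definition 1:* A *class-wise rule* $\Pi$ with $b$ steps has two agents, and agent $k$ is given $p_k$. Both see $Y$ and a common random seed that is hidden from the adversary. In each step, each agent computes a real score from its own distribution, $Y$, the seed and the previous outcomes. Both then learn whether the score of agent 1 is larger. After at most $b$ steps, the decision is made from $Y$, the seed and the outcomes. The resulting test is denoted by $t_\Pi$.

The likelihood ratio test and the GLRT have one step. A step can also transmit a bit. Hence the definition covers any procedure that draws training samples, asks arbitrary questions about either class, and processes the answers in any way. Such a procedure uses one step per bit received.

***Theorem 1:*** *For all sufficiently large $d$, the following hold.*

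*(a) For every class-wise rule $\Pi$ with at most $2^{d/100}$ steps, there are PMFs $p_0,p_1$ on $\{0,\dots,6\}^d$ with*
$$P_E(1,t_\Pi)>P_E^*(\delta)+d^{-12}\quad\text{for all }\delta<3.$$

*(b) For every class-wise rule $\Pi$ with at most $2^{d^{1/27}}$ steps, there are PMFs $p_0,p_1$ on $\{0,\dots,6\}^d$ with*
$$P_E(1,t_\Pi)\ge\tfrac12-2^{-d^{1/27}},\qquad P_E^*(\delta)\le2^{-d^{1/27}}\quad\text{for all }\delta<3.$$

Part (a) is tight up to the constant in the exponent. In at most $8^d$ steps, agent 0 can send $p_0$ rounded to multiples of $2^{-4d}$, and agent 1 can apply the minimax test of the rounded pair. The excess error is at most $2^{-d}$.

The value of the game is also inaccessible.

***Theorem 2:*** *For all sufficiently large $d$, no class-wise rule with no observation and at most $2^{d^{1/27}}$ steps distinguishes the following two cases with success probability $2/3$ for all PMFs on $\{0,\dots,6\}^d$:*

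*(i) $P_E^*(1)=1/2$;*

*(ii) $P_E^*(\delta)\le2^{-d^{1/27}}$ for all $\delta<3$.*

The last result determines how much amplitude a single comparison must give up.

***Theorem 3:*** *Let $d\ge2$ and $K\ge1$.*

*(a) There is a one-step rule $\Pi$ with $P_E(1,t_\Pi)\le P_E^*(K)+\pi\sqrt d/(2K)$ for all $p_0,p_1$.*

*(b) For each $\epsilon\in(0,1/4)$ there is $c_\epsilon>0$ with the following property. For every rule $\Pi$ with at most $c_\epsilon d/(K^2\log d)$ steps, there are Gaussians $p_k=\mathcal N(\mu_k,\sigma^2I)$ with $P_E^*(K)\le\epsilon$ and $P_E(1,t_\Pi)\ge1/2-\epsilon$.*

We use two published results on two-party protocols with public coins.

*Fact 1* [22]: Two $N$-bit integers can be compared with error probability $\epsilon$ using $O(\log(N/\epsilon))$ bits of communication.

Suppose each agent has at most $2^N$ possible inputs. Once $Y$, the seed and the previous outcomes are fixed, the scores can be replaced by their ranks among all possible scores. So one step can be simulated with $O(\log(N/\epsilon))$ bits and error probability $\epsilon$.

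*Fact 2* [20, Sec. 5, for the inner product]: There is a constant $c_0$ such that the following holds for $N\ge2$ and $m\ge c_0\log N$. Given $z\in\{0,1\}^N$, draw $\xi,\zeta\in(\{0,1\}^m)^N$ uniformly subject to $\langle\xi_\iota,\zeta_\iota\rangle=z_\iota \pmod 2$ for all $\iota$. Consider a protocol with $C\le N$ bits whose parties hold $\xi$ and $\zeta$. There is a randomized decision tree with $O(C/m+1)$ queries to $z$ whose output is within total variation $2^{-m/16}$ of the output of the protocol, for every $z$.

## III. Construction of the Hypotheses

Throughout Sections III and IV, $L$ is a sufficiently large integer. Put

$$n=4^L,\quad D=L^8,\quad \eta=\frac1{100L^2},\quad \theta=\frac{\eta}{320},\quad \kappa=\frac{1-L\eta}{2L+2},\quad F=\Big\lfloor\frac{\kappa n}4\Big\rfloor .$$

### A. A random graph with hidden types

There are *ordinary types* $(i,+)$ and $(i,-)$ for $0\le i\le L$, and *hub types* $*_i$ for $1\le i\le L$. In each case $i$ is the *rank* of the type. Let $\nu$ give mass $\kappa$ to each ordinary type and $\eta$ to each hub type.

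We use two models. In the *split model*, $(i,+)$ and $(i+1,+)$ are neighbors, and so are $(i,-)$ and $(i+1,-)$. In the *joined model*, $(L,+)$ and $(L,-)$ are neighbors as well. For distinct types $a,c$, define the symmetric weight

$$\omega(a,c)=\begin{cases}1&\text{if one is some } *_j\text{ and the other has rank at least }j,\\ \theta/\kappa&\text{if }a,c\text{ are neighbors},\\0&\text{otherwise.}\end{cases}$$

Choose $\omega(a,a)$ so that $\sum_c\nu(c)\omega(a,c)=1$. The terms with $c\ne a$ contribute at most $L\eta+2\theta$ for ordinary $a$, and at most $1-\eta$ for a hub type. Thus $0\le\omega\le1/\eta$.

The vertex set is $V=\{0,1\}^L\times\{0,1\}^L$. Give the vertices independent types $\tau(v)\sim\nu$, and let $V_a$ be the set of vertices of type $a$. For $j=1,\dots,D$, draw independent uniformly random functions $f_j,g_j:\{0,1\}^L\to\{0,1\}^L$. They define a two-round Feistel permutation

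$$\Phi_j(v',v'')=(w',w''),\qquad w'=v'\oplus f_j(v''),\quad w''=v''\oplus g_j(w').$$

Edge $(j,v)$ goes from $v$ to $\Phi_j(v)$. Using independent coins, *keep* it with probability $\frac\eta2\,\omega(\tau(v),\tau(\Phi_j(v)))$, which is at most $1/2$.

The string $z$ lists the tables of all $f_j,g_j$, the indicators of the kept edges, and the indicators of $V_{(0,+)}$ and $V_{(0,-)}$. Its length is between $n$ and $2^{3L}$.

Let $\gamma=1/(10L)$ and $\rho=D\eta\theta/2=\Theta(L^4)$. Call an outcome *good* if:

1. $|V_a|\in(1\pm\gamma/3)\nu(a)n$ for every type $a$;
2. for all neighbors $a,c$, every vertex of $V_a$ has $(1\pm\gamma)\rho$ kept edges going to $V_c$ and $(1\pm\gamma)\rho$ kept edges coming from $V_c$.

*Lemma 1:* In either model, the outcome is good with probability $1-e^{-\Omega(L^2)}$. A good outcome has at most $F/2$ hub vertices.

*Proof:* Condition 1 follows from the Chernoff bound. Fix types that satisfy it. For each $v$, both $\Phi_j(v)$ and $\Phi_j^{-1}(v)$ are uniform on $V$, and different $j$ are independent. So each count in condition 2 is binomial with mean $(1\pm\gamma/3)\rho$. It leaves the required range with probability $e^{-\Omega(\gamma^2\rho)}=e^{-\Omega(L^2)}$, and there are at most $4n$ counts. Finally, the number of hubs is at most $2L\eta n=n/(50L)\le F/2$. ∎

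### B. Splitting the graph between the agents

Fix $m=\Theta(L)$ with $m\ge16L$ and large enough for Fact 2. Given $z$, draw $(\xi,\zeta)$ as in that fact. We build a directed network whose node set is fixed and whose arcs depend on $(\xi,\zeta)$.

The network has a source $s$, a sink $\bar s$, one node for each vertex of $V$, and $D+2$ pipelines. A pipeline is a sequence of layers, each a copy of the state space $\{(v,c,e):v\in V,\ c,e\in\{0,1\}\}$. Consecutive layers are joined according to a permutation of the states.

The basic operation adds a bit $z_\iota$ to a *target*, which is either $c$ or one coordinate of $v$. The index $\iota$ may depend on the coordinates of $v$ other than the target. For $r=1,\dots,m$, the operation performs three moves, each leading to a new layer:

$$e\leftarrow e\oplus\xi_{\iota,r};\qquad \text{target}\leftarrow\text{target}\oplus e\,\zeta_{\iota,r};\qquad e\leftarrow e\oplus\xi_{\iota,r}.$$

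Each move is a permutation that depends on only one of $\xi,\zeta$. If $e=0$ initially, the net effect is to add $z_\iota$ to the target.

Every pipeline is entered at the states $(v,0,0)$ of its first layer and left at the states $(w,1,0)$ of its last layer.

- Pipeline $j\le D$ is entered from vertex $v$. It adds to $c$ the indicator that $(j,v)$ is kept, applies $\Phi_j$ one bit at a time, and exits to vertex $w$.
- The source pipeline is entered from $s$. It adds $1\{v\in V_{(0,+)}\}$ to $c$ and exits to vertex $w=v$.
- The sink pipeline is entered from vertex $v$. It adds $1\{v\in V_{(0,-)}\}$ to $c$ and exits to $\bar s$.

The pipelines consist of disjoint directed paths. Those with both an entrance and an exit represent exactly the kept edges, the connections from $s$ to $V_{(0,+)}$, and the connections from $V_{(0,-)}$ to $\bar s$.

Write the exit arcs and the moves that depend on $\xi$ as $u\to\alpha(u)$. Write the entrance arcs and the moves that depend on $\zeta$ as $\beta(w)\to w$. Where these maps are undefined, set $\alpha(u)=u$ and $\beta(w)=w$. Then $\alpha$ depends only on $\xi$, $\beta$ depends only on $\zeta$, and both fix the vertices of $V$.

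*Lemma 2:* There are points $x_0(u)\in\{0,4\}^{9L}$ for $u\ne\bar s$ and $x_1(w)\in\{2,6\}^{9L}$ for $w\ne s$ such that

$$\|x_0(u)-x_1(w)\|_\infty=\begin{cases}2&\text{if }u=w\text{ or }u\to w\text{ is an arc},\\6&\text{otherwise.}\end{cases}$$

The map $x_0$ depends only on $\xi$, and $x_1$ only on $\zeta$. On $V$, they depend on neither.

*Proof:* Regard $V$, $\{s\}$ and $\{\bar s\}$ as three more layers. Let $I(u)$ be the set of coordinates of $v$ that are targets of the moves into or out of the layer of $u$. Then $|I(u)|\le2$. The *short name* $[u]$ records the layer of $u$, its bits $c,e$ if present, and its coordinates in $I(u)$. There are $O(L^{10})$ layers, so short names have $l=O(\log L)$ bits.

We claim that "$u=w$, $\alpha(u)=w$ or $u=\beta(w)$" holds if and only if both of the following hold:

1. $[u]=[w]$, $[\alpha(u)]=[w]$ or $[u]=[\beta(w)]$;
2. the $v$-parts of $u$ and $w$ agree outside $I(u)\cap I(w)$ (this is void if $u=s$ or $w=\bar s$).

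Necessity is immediate. Conversely, suppose that condition 2 holds and $[\alpha(u)]=[w]$. Then $\alpha(u)$ and $w$ lie in the same layer, which settles the case $w=\bar s$. Otherwise both agree with $u$ outside $I(u)\cap I(w)$, and they agree with each other on $I(w)$, $c$ and $e$. Hence $\alpha(u)=w$. The other two cases are the same.

Call a set of pairs $U\times W$ a *rectangle* if $U$ is determined by $\xi$ and $W$ by $\zeta$. Condition 1 fails on a union of $8l^3$ rectangles: for each of the three equalities, specify a position where it fails and the bit of its left side there. Condition 2 fails on a union of $8L$ rectangles: specify the coordinate, its value in $u$, and which of $I(u),I(w)$ omits it. Add empty rectangles to reach $9L$.

Use one coordinate per rectangle. In that coordinate, set $x_0(u)=0$ for $u\in U$ and $4$ otherwise. Set $x_1(w)=6$ for $w\in W$ and $2$ otherwise. The two values differ by 6 on $U\times W$ and by exactly 2 elsewhere. The last assertion holds because $\alpha$ and $\beta$ fix $V$. ∎

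Call the nodes other than $s,\bar s$ *internal*, and let $Z$ be their number plus $F$. Let $p_0$ put mass $1/Z$ at $x_0(u)$ for each internal $u$, and mass $F/Z$ at $x_0(s)$. Let $p_1$ put mass $1/Z$ at $x_1(w)$ for each internal $w$, and mass $F/Z$ at $x_1(\bar s)$. We call this pair a *block*. Note that $p_0$ depends only on $\xi$, that $p_1$ depends only on $\zeta$, and that

$$\lambda:=F/Z=\Omega(L^{-11}).$$

### C. The robust test and the attack

*Lemma 3:* Let $\delta<3$. A good split block has $P_E^*(\delta)\le1/2-\lambda/4$. A product of $k$ good split blocks has $P_E^*(\delta)\le e^{-k\lambda^2/8}$.

*Proof:* Let $R$ be the set of nodes reachable from $s$ along paths that contain no hub vertex. In the split model all vertices in $R$ have sign $+$, so $\bar s\notin R$. Every arc leaving $R$ ends at a hub.

Let $S=x_0(R)$, and let $S'$ be the set of support points of $p_1$ at distance less than 6 from $S$. By Lemmas 1 and 2,

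$$p_0(S)\ge\frac{|R|-1+F}{Z},\qquad p_1(S')\le\frac{|R|-1+F/2}{Z}.$$

Thus $p_0(S)-p_1(S')\ge\lambda/2$. Decide $\mathcal H_0$ when $Y$ is within $\delta$ of $S$. An error requires $X\notin S$ under $\mathcal H_0$, or $X\in S'$ under $\mathcal H_1$. This gives the first bound.

For a product, index the blocks by $j$. Let $S^*$ be the set of support points of $p_0$ that lie in $S^j$ for at least $\sum_jp_0^j(S^j)-k\lambda/4$ indices $j$. Decide $\mathcal H_0$ when $Y$ is within $\delta$ of $S^*$. An error under $\mathcal H_0$ requires $X\notin S^*$. An error under $\mathcal H_1$ requires $X$ to lie in $S'^j$ for at least $\sum_jp_1^j(S'^j)+k\lambda/4$ indices. Hoeffding's inequality bounds both probabilities by $e^{-k\lambda^2/8}$. ∎

For $v\in V$, put $y(v)=(x_0(v)+x_1(v))/2$. This point does not depend on $(\xi,\zeta)$. Let $U_\pm$ be the law of $y(v)$ for $v$ uniform in $V_{(L,\pm)}$.

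*Lemma 4:* A good joined block has an attack of amplitude 1 with $q_0=q_1$. A good split block has an attack of amplitude 1 with

$$q_0-q_1=\lambda\,(U_+-U_-).\tag{1}$$

*Proof:* In the joined model, send $F$ units of flow from $s$, uniformly to $V_{(0,+)}$. Pass them through the types $(0,+),\dots,(L,+),(L,-),\dots,(0,-)$ and then to $\bar s$. Each vertex divides its load equally among its kept edges to the next type. The initial load of a vertex is at most $1/2$, and each stage multiplies the maximum load by at most $(1+\gamma)/(1-\gamma)$. Since $((1+\gamma)/(1-\gamma))^{2L+1}\le2$, every internal node $u$ has load $\ell(u)\le1$.

In the split model, use the same procedure to route $F$ units from the uniform distribution on $V_{(L,-)}$ to $\bar s$. Run it backwards, along incoming edges, to route $F$ units from $s$ to the uniform distribution on $V_{(L,+)}$. These two flows are disjoint, so again $\ell(u)\le1$.

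For an arc $u\to w$ carrying flow $\phi$, pair mass $\phi/Z$ at $x_0(u)$ with the same mass at $x_1(w)$. For each internal $u$, also pair mass $(1-\ell(u))/Z$ at $x_0(u)$ with the same mass at $x_1(u)$. The adversary moves paired masses to their midpoint, which Lemma 2 permits.

By conservation of flow, all mass is paired in the joined model. In the split model, what remains is mass $\lambda$ of $p_0$, spread uniformly over $x_0(v)$ for $v\in V_{(L,+)}$, and mass $\lambda$ of $p_1$, spread uniformly over $x_1(v)$ for $v\in V_{(L,-)}$. Moving these masses to the points $y(v)$ gives (1). ∎

## IV. Derivation of the Lower Bounds

By (1), a test can gain over guessing only by finding the sign of a vertex of rank $L$. We show that this is hard on a tree, then for queries to $z$, and finally for class-wise rules.

### A. Step 1: Exploring a tree

The *label* of a type of rank 0 is its sign. All other types have a blank label. Call a Markov kernel $M$ on the types *admissible* if, for every $1\le i\le L$ and all $a,a'$ of rank at least $i$:

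- (A1) $M(a,c)=M(a',c)$ whenever $c$ has rank at most $i-2$;
- (A2) $\sum_{c\text{ of rank }i-1}|M(a,c)-M(a',c)|\le\eta/160$;
- (A3) $M(a,*_i)\ge\eta/2$.

Two examples, with the weights of the split model, are

$$M_1(a,c)=\nu(c)\omega(a,c),\qquad M_0(a,c)=\frac{\nu(c)-\frac\eta2M_1(a,c)}{1-\frac\eta2}.\tag{2}$$

To check this, let $a$ have rank at least $i$ and $c$ rank less than $i$. Then $M_1(a,c)$ equals $\eta$ if $c$ is a hub type, $\theta$ if $c$ is a neighbor of $a$, and 0 otherwise. There is at most one such neighbor, and its rank is $i-1$. This gives (A1) and (A2) for $M_1$. Also $M_1(a,*_i)\ge\eta$, including when $a=*_i$. Differences between rows of $M_0$ are entrywise no larger than those of $M_1$, and $M_0(a,c)\ge\nu(c)/2$. So $M_0$ is admissible too.

Consider the following game. A root has a hidden type, and the first query reveals its label. Each later query names an existing node and an admissible kernel $M$. If that node has type $a$, it receives a new child whose type is drawn from $M(a,\cdot)$, and the label of the child is revealed.

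*Lemma 5:* For any strategy with at most $Q$ queries, the laws of the transcript under two root types of rank $L$ are within total variation $\sqrt{2Q\,2^{-L}}$.

*Proof:* We bound the squared Hellinger distance per query, in the spirit of [23]. It suffices to treat a deterministic strategy, viewed as a finite decision tree. Let $P_a(h)$ be the probability of reaching the history $h$ when the root has type $a$. We extend this notation linearly to distributions of the root type. Define

$$H(a,a')=\frac12\sum_{h\text{ terminal}}\Big(\sqrt{P_a(h)}-\sqrt{P_{a'}(h)}\Big)^2,\qquad C(a,a')=\sum_{h\text{ nonterminal}}\sqrt{P_a(h)P_{a'}(h)}.$$

We prove that, for every strategy,

$$H(a,a')\le2^{-i}\,C(a,a')\quad\text{whenever }a,a'\text{ have rank at least }i.\tag{3}$$

The lemma follows, because $C\le Q$ and total variation is at most $\sqrt{2H}$.

For $i=0$, (3) is trivial: either no query is made and $H=0$, or $H\le1\le C$. We use induction on the depth of the strategy, for all $i$ at once. Assume (3) for depth at most $Q$. Fix $i\ge1$ and $a,a'$ of rank at least $i$.

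*Applying a kernel.* We first show that, for depth at most $Q$ and admissible $M$,

$$H\big(M(a,\cdot),M(a',\cdot)\big)\le2^{-i}\,C\big(M(a,\cdot),M(a',\cdot)\big).\tag{4}$$

Write $*=*_i$, and let $c$ have rank at least $i-1$. Stop the strategy at the first history with $P_c>4P_*$, and use primes for the stopped strategy. At such a history, $(\sqrt{P_c}-\sqrt{P_*})^2\ge(P_c+P_*)/5$. The corresponding squares at its terminal descendants sum to at most $P_c+P_*$. Therefore $H(c,*)\le5H'(c,*)$.

Before stopping we have $\sqrt{P_cP_*}\le2P_*$, so $C'(c,*)\le2C(*,*)$. Applying (3) with $i-1$ to the stopped strategy yields $H(c,*)\le20\cdot2^{-i}C(*,*)$. The triangle inequality for $\sqrt H$ now gives

$$H(c,c')\le80\cdot2^{-i}\,C(*,*)\quad\text{for }c,c'\text{ of rank at least }i-1.\tag{5}$$

Let $\Gamma$ be a maximal coupling of $M(a,\cdot)$ and $M(a',\cdot)$. By (A1), its off-diagonal pairs have both ranks at least $i-1$. By (A2), those with a member of rank $i-1$ have total mass at most $\eta/160$. Let $G$ be the set of the remaining off-diagonal pairs. Joint convexity of $H$, with (3) and (5), bounds the left side of (4) by

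$$2^{-i}\Big[\sum_{(c,c')\in G}\Gamma(c,c')C(c,c')+\frac\eta2\,C(*,*)\Big]\le2^{-i}\sum_{c,c'}\Gamma(c,c')C(c,c').$$

Here we used $\Gamma(*,*)\ge\eta/2$, which follows from (A3). Joint concavity of $C$ gives (4).

*Combining the branches.* Take a strategy of depth $Q+1$. Its first answer is blank under both $a$ and $a'$. Every later query belongs to one branch, that is, to the subtree of one child of the root. Given the root type, the probability of a history is a product over the branches.

Run an auxiliary process in which each answer occurs with the geometric mean of its conditional probabilities under $a$ and $a'$. With the remaining probability the process dies. It reaches $h$ with probability $\sqrt{P_a(h)P_{a'}(h)}$. Hence it dies with probability $H(a,a')$, and its expected number of queries is $C(a,a')$.

Because of the product form, each branch can be driven by its own independent random sequence. Fix the sequences of all branches except the $j$th. What remains is a deterministic strategy of depth at most $Q$ on that branch. Its root has law $M(a,\cdot)$ or $M(a',\cdot)$ for a fixed admissible $M$. By (4), the probability of dying in branch $j$ is at most $2^{-i}$ times the expected number of queries to that branch. Averaging, and summing over $j$, proves (3) for depth $Q+1$. ∎

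### B. Step 2: Querying the string $z$

*Lemma 6:* Let $T$ be a randomized decision tree with binary output and at most $Q=2^{L/8}$ queries to $z$. Then $\Pr(T=1)$ differs by at most $13\cdot2^{-L/8}$:

(a) between the split model given $\tau(v_0)=(L,+)$ and the split model given $\tau(v_0)=(L,-)$, for any fixed $v_0$;

(b) between the split model and the joined model.

*Proof:* We answer the queries by exposing table entries and vertices. Exposing a vertex reveals its label. In (a), $v_0$ is exposed first.

A table query exposes the whole $L$-bit entry. A query about $V_{(0,\pm)}$ exposes the vertex, as a new root if it was not yet exposed. A query about edge $(j,v)$ exposes the two entries that compute $\Phi_j(v)$. An edge is *known* once its two entries are exposed. At that moment we expose its endpoints and reveal whether it is kept. In total there are at most $Q^2$ known edges and at most $4Q^2$ exposed vertices.

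Suppose a new entry $f_j(v'')$ is about to be exposed. It creates one known edge for each exposed entry $g_j(w')$, namely

$$(w'\oplus f_j(v''),\,v'')\longrightarrow(w',\,v''\oplus g_j(w')).$$

The heads are already determined, so we expose them first, as new roots where necessary. The tails are distinct. Since $f_j(v'')$ is uniform, each tail equals an exposed vertex with probability at most $4Q^22^{-L}$. A new entry of $g_j$ is treated in the same way, with heads and tails exchanged. Therefore, except with probability $4Q^42^{-L}$, every new edge joins an exposed vertex to a fresh one.

The type of a fresh vertex is an independent draw from $\nu$. The weight $\omega$ is symmetric and its rows have $\nu$-mean 1. So the new edge is kept with probability $\eta/2$, independently of all earlier types and answers. If the old endpoint has type $a$, the fresh type has law $M_1(a,\cdot)$ given that the edge is kept, and $M_0(a,\cdot)$ otherwise.

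Thus, up to error $4Q^42^{-L}=4\cdot2^{-L/2}$, $T$ is simulated by a strategy that generates the tables and edge indicators itself and explores a forest of at most $4Q^2$ nodes with the kernels (2).

For (a), the trees other than that of $v_0$ are independent of its type and act as private randomness. Lemma 5 bounds the difference for the simulation by $\sqrt{8Q^22^{-L}}\le3\cdot2^{-3L/8}$.

For (b), let hybrid $r$ use the kernels (2) of the joined model on the first $r$ edges, and those of the split model afterwards. The kernels of the two models differ only at types of rank $L$. Hence hybrids $r-1$ and $r$ can be coupled so that everything before edge $r$ agrees, and the two types of its fresh endpoint are either equal or both of rank $L$. Condition on these two types and on all randomness used outside the subtree of that endpoint. Lemma 5 applies to this subtree. Summing over the hybrids gives at most $4Q^2\cdot3\cdot2^{-3L/8}=12\cdot2^{-L/8}$.

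Adding the simulation errors proves both parts. ∎

### C. Step 3: Class-wise rules

*Lemma 7:* Let $\Pi$ be a class-wise rule with at most $2^{L/10}$ steps and a fixed observation, whose agents hold $\xi$ and $\zeta$. Then both conclusions of Lemma 6 hold for $\Pi$, with the bound $2^{-L/9}$.

*Proof:* Each input has at most $2^{4L}$ bits. By Fact 1, $\Pi$ is simulated with error $2^{-L}$ by a protocol with $O(L2^{L/10})$ bits. By Fact 2, that protocol is simulated, for every $z$ and with error $2^{-L}$, by a decision tree with at most $2^{L/8}$ queries. Given $z$, the pair $(\xi,\zeta)$ is independent of the types. Lemma 6 now applies, and $13\cdot2^{-L/8}+4\cdot2^{-L}\le2^{-L/9}$. ∎

*Proof of Theorem 1:* Let $\Pi$ have at most $2^{L/10}$ steps. Draw $k$ independent split blocks, each conditioned to be good, and take their product. Fill any unused coordinates with the constant 0 under $\mathcal H_0$ and the constant 2 under $\mathcal H_1$. The adversary moves these coordinates to 1 and applies Lemma 4 to each block independently.

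Change the blocks from $q_0$ to $q_1$ one at a time. By (1),

$$\mathbb E_{q_1}t_\Pi-\mathbb E_{q_0}t_\Pi=\lambda\sum_{j=1}^k\Big(\mathbb E_{y\sim U_-^j}-\mathbb E_{y\sim U_+^j}\Big)\,\mathbb E\,t_\Pi(Y_1,\dots,Y_{j-1},y,Y_{j+1},\dots,Y_k),\tag{6}$$

where $Y_l\sim q_1^l$ for $l<j$ and $Y_l\sim q_0^l$ for $l>j$.

We bound the expectation of the $j$th summand over the random blocks. Fix the other blocks and their samples, which are independent of block $j$. The point $y(v)$ does not depend on the inputs. So, for each $v\in V$, setting $y=y(v)$ gives a rule $\Pi_v$ on the inputs $(\xi,\zeta)$ of block $j$, as in Lemma 7.

Dropping the condition that block $j$ is good changes the expectation by $e^{-\Omega(L^2)}$. For $a=(L,\pm)$, replacing the average over $V_a$ by $(\kappa n)^{-1}\sum_{v\in V_a}$ changes it by at most $\mathbb E\big|1-|V_a|/(\kappa n)\big|\le(\kappa n)^{-1/2}$. After these changes, the expectation equals

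$$\frac1n\sum_{v\in V}\Big[\Pr\big(\Pi_v=1\mid\tau(v)=(L,-)\big)-\Pr\big(\Pi_v=1\mid\tau(v)=(L,+)\big)\Big],$$

which is at most $2^{-L/9}$ by Lemma 7. Hence (6) has expectation at most $k\lambda2^{-L/10}$. Some choice of good split blocks therefore satisfies

$$P_E(1,t_\Pi)\ge\tfrac12-\tfrac12k\lambda2^{-L/10}.\tag{7}$$

For (a), take $k=1$ and $L=\lfloor d/9\rfloor$. Then $2^{d/100}\le2^{L/10}$. By (7) and Lemma 3, the excess error is at least $\lambda/5=\Omega(d^{-11})$, which exceeds $d^{-12}$.

For (b), take $L=\lfloor d^{1/26}\rfloor$ and $k=L^{24}$. The blocks use $9L^{25}\le d$ coordinates, and $2^{d^{1/27}}\le2^{L/10}$. Lemma 3 gives $P_E^*(\delta)\le e^{-\Omega(L^2)}$. This and (7) imply the stated bounds. ∎

*Proof of Theorem 2:* Take $L$ and $k$ as in (b). Use $k$ copies of one random block, padded as before. If the block is good and joined, Lemma 4 gives $P_E^*(1)=1/2$. If it is good and split, Lemma 3 gives case (ii). By Lemma 1, a successful rule would distinguish the two models with advantage $1/3-o(1)$. This contradicts Lemma 7. ∎

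*Remark 1 (other norms):* In every coordinate, support points of $p_0$ and $p_1$ differ by 2 or 6, and our attacks move every coordinate by exactly 1. For $1\le r<\infty$, two such points are therefore within $\ell_r$ distance $2d^{1/r}$ exactly when they are within $\ell_\infty$ distance 2. So Theorems 1 and 2 also hold for $\ell_r$ attacks, with both amplitudes, $1$ and $\delta$, replaced by $d^{1/r}$.

*Remark 2 (Wasserstein distances):* The joined instances have Wasserstein distance 2, of every order, over $\ell_\infty^d$. Under any coupling of $p_0$ and $p_1$, pairs within distance 2 have mass at most $2P_E^*(1)$, since the adversary can move them to their midpoints. The split instances thus have Wasserstein distance $6-o(1)$. Estimation within any fixed factor below 3 therefore needs more than $2^{d^{1/27}}$ bits of communication for large $d$.

## V. Large Amplitude Ratios and Gaussian Hypotheses

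*Proof of Theorem 3(a):* We combine the likelihood ratio test with randomized smoothing [15], [17]. Let the seed $W$ have the density

$$\varphi(w)=\prod_{i=1}^dK^{-1}\cos^2\Big(\frac{\pi w_i}{2K}\Big),\qquad w\in[-K,K]^d,$$

whose factors are the classical densities of least Fisher information on an interval. Agent $k$ uses the score $(p_k*\varphi)(Y+W)$. Without an attack, the error is the Bayes error between $p_0*\varphi$ and $p_1*\varphi$. This is at most $P_E^*(K)$, because adding $W$ is an attack of amplitude $K$.

For $\|u\|_\infty\le1$, the total variation between $W+u$ and $W$ is at most

$$\big\|\sqrt{\varphi(\cdot-u)}-\sqrt\varphi\big\|_2\le\big\|u\cdot\nabla\sqrt\varphi\big\|_2=\frac{\pi\|u\|_2}{2K}\le\frac{\pi\sqrt d}{2K}.$$

An attack of amplitude 1 increases the error by at most this amount. ∎

*Proof of Theorem 3(b):* We may assume that $b\le d$, and that $K\le\sqrt d$ unless $b=0$. Let $N$ be standard normal, and choose $a=a(\epsilon)$ with $\Pr(|N|>a/4)\le\epsilon/2$. Put $\Lambda=4\lceil K\rceil$ and $\sigma=\Lambda/a$. All means will lie in $\{0,\dots,\Lambda\}^d$. By Fact 1, on these inputs $\Pi$ is simulated with error $\epsilon/2$ by a protocol with $b'=O_\epsilon(b\log d)$ bits.

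Following [21], consider the path $(0,0),(0,1),(1,1),\dots,(\Lambda,\Lambda)$, which has $2\Lambda$ edges. All entries of the endpoints of an edge $e$ lie in $\{u_e,u_e+1\}$ for an integer $u_e$. Independently for each coordinate $j$, choose a uniform edge $E_j$. Given $E_j$, let $(\mu_{0,j},\mu_{1,j})$ be a uniform endpoint of it, and independently let $Y_j\sim\mathcal N(u_{E_j},\sigma^2)$.

Given the edges, $Y$ and the public coins, the $d$ endpoints are independent. Their conditional mutual informations with the transcript therefore sum to at most $b'$. Fix a coordinate $i$ whose term is at most $b'/d$.

Let $\psi^y_{u,v}$ be the joint law of the transcript, the coins and $(E_j,Y_j)_{j\ne i}$ when coordinate $i$ has means $(u,v)$ and observation $y$. Let $H$ denote half the squared Hellinger distance, as before. Write $H_e(y)$ for its value between the laws $\psi^y$ at the two endpoints of $e$. The mutual information between a uniform bit and an observation is at least $H$ of the two conditional laws [21]. Hence, with $\phi_\sigma$ the density of $\mathcal N(0,\sigma^2)$,

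$$\frac1{2\Lambda}\sum_e\int\phi_\sigma(y-u_e)H_e(y)\,dy\le\frac{b'}d.\tag{8}$$

Given $E_j$, only one of $\mu_{0,j},\mu_{1,j}$ is random. So the coordinates $j\ne i$ act as private randomness, and the conditional probability of each transcript is a function of $u$ times a function of $v$. This identity, the triangle inequality and the Cauchy–Schwarz inequality give

$$H(\psi^y_{0,\Lambda},\psi^y_{\Lambda,0})=H(\psi^y_{0,0},\psi^y_{\Lambda,\Lambda})\le2\Lambda\sum_eH_e(y).$$

Let $\Delta(y)$ be the total variation between $\psi^y_{0,\Lambda}$ and $\psi^y_{\Lambda,0}$. Then $\Delta(y)^2\le4\Lambda\sum_eH_e(y)$. For $x\in\{0,\Lambda\}$ and $|y-x|\le\Lambda$, we have $\phi_\sigma(y-x)\le e^{2a^2}\phi_\sigma(y-u_e)$ for every $e$. By (8),

$$\mathbb E\,\Delta(x+\sigma N)\le\Pr(|N|>a)+\sqrt{8\Lambda^2e^{2a^2}b'/d}\le\epsilon,\tag{9}$$

provided $c_\epsilon$ is small enough.

Now let $(\mu_{0,i},\mu_{1,i})$ be $(0,\Lambda)$ or $(\Lambda,0)$ with equal probability, and draw the other coordinates as above. Thresholding $Y_i$ at $\Lambda/2$ shows that $P_E^*(K)\le\Pr(N\ge a/4)\le\epsilon$.

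Under $\mathcal H_k$, the adversary shifts each coordinate $j\ne i$ by $u_{E_j}-\mu_{k,j}\in\{0,-1\}$. By (9), the protocol's probabilities of selecting $\mathcal H_1$ under the two hypotheses differ on average by at most $\epsilon$. So its average error is at least $1/2-\epsilon/2$. The average error of $\Pi$ is then at least $1/2-\epsilon$, and some choice of the means and shifts attains this bound. ∎

## VI. Conclusion

A bounded attack changes the structure of binary testing. Without it, one comparison of class-wise scores is optimal. With it, exact models of both classes may have to exchange exponentially many bits before they can make a nearly optimal decision.

The exponential bounds are worst-case statements about distributions with exponentially long descriptions. They do not exclude good generative classifiers for particular data. Two questions remain open. The first is the best exponent in Theorem 1(b), where we have not optimized $1/27$. The second is whether superpolynomially many steps are needed for amplitude ratios between 3 and $\sqrt d$, where we have proved only the bound of Theorem 3(b).
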